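# STABILITY BEYOND THE LOGARITHMIC RATE FOR POLYNOMIAL LEVEL SET IMAGING OF ABSORPTION IN THREE-DIMENSIONAL DIFFUSE OPTICAL TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric level sets are used in diffuse optical tomography (DOT) on the premise that a few shape parameters make imaging well posed while leaving the topology of the image free. We prove a quantitative form of this premise for the nonlinear forward model in three dimensions, with known constant diffusion and a known constant background near the boundary. Consider two absorption images that obey a fixed bound and are piecewise constant on unknown partitions cut out by polynomials of degree at most $n$. If their data at one frequency differ by at most $\varepsilon<1$ on given, arbitrarily small, source and detector patches, then the images differ in $L^1$ by at most $C\exp(-|\log\varepsilon|^\theta)$. This improves on every power of $1/|\log\varepsilon|$. The constants do not depend on the partitions, which may have cusps, cavities, and arbitrarily thin layers, thin tubes, or small components. Lipschitz stability fails in this class for $n\ge3$, and Hölder stability remains open. We also derive an error bound for sharp level set images that satisfy the discrepancy principle with finitely many measurements.

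**Key words.** diffuse optical tomography, parametric level sets, stability, Gel'fand–Calderón problem, semialgebraic sets, unique continuation

**AMS subject classifications.** 35R30, 35B60, 14P10, 65N21

## 1. Introduction

Parametric inversion seeks a short vector $p$ that explains measured data,

$$y=F(p)+\text{noise}.\tag{1.1}$$

In the parametric level set approach [1], $p$ contains the coefficients of a function whose negative set is the anomaly. De Sturler and Kilmer [15] use polynomials for this purpose in DOT. They regard the resulting problem as well posed, solve it by a trust region method without further regularization, and stop when the residual reaches the noise level. Their theory establishes convergence to a critical point. It leaves open whether a small residual implies an accurate image.

A useful answer has to cover degenerate shapes. Level sets are attractive because components can appear, merge, and split, and an optimization method does not keep its iterates away from such events.

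Existing estimates are of two kinds. For general bounded coefficients, the method of Alessandrini [3] gives logarithmic stability. This extends to local data when the coefficient is known near the boundary; see [24] and its references. Mandache [21] showed that the logarithm cannot be avoided under finite smoothness assumptions.

Better rates are known when the geometry is controlled. Lipschitz stability holds on a known partition [5, 9], and for polygons and polyhedra with a priori bounds on angles and sizes [7, 8, 14]. Isakov [16] obtained nearly Hölder estimates for analytic obstacles. The general theorems of Alberti, Arroyo, and Santacesaria [2] and of Cârstea [13] require a forward map that is differentiable or analytic near a compact parameter set, which typically fails where the topology changes. Algebraic shapes have also been recovered from moments [19] and, in the plane, from polarization tensors [6]. To our knowledge, the logarithmic estimate is the best available for the full class of polynomial level sets in three dimensions.

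We show that a bound on the degree is enough to do better. Assume that diffusion is a known constant, that absorption obeys a fixed bound and is a known constant near the boundary, and that the images $\mu,\mu'$ are piecewise constant on partitions defined by polynomials of degree at most $n$. Then their measurement operators satisfy

$$\|\mathcal M_\mu-\mathcal M_{\mu'}\|\le\varepsilon<1\quad\Longrightarrow\quad\|\mu-\mu'\|_{L^1}\le C\exp(-|\log\varepsilon|^\theta).\tag{1.2}$$

Both the partitions and the values on their cells are unknown. The logarithmic estimate asks for a number of correct digits in the data that is exponential in the number wanted in the image. By (1.2), polynomially many suffice. Our proof gives no numerical value for $\theta>0$.

We keep the classical alternation of unique continuation and boundary determination [18, 5], and add two arguments. The first identifies layers far thinner than any accessible wavelength by continuing the probing frequency through a complex annulus. The second carries information into a thin tube by using regularity along its axis.

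Section 2 describes the model. Section 3 explains the difficulty and collects algebraic tools. Sections 4 and 5 treat continuation across scales and thin layers, respectively. Section 6 proves (1.2) and its consequence for the discrepancy principle. Section 7 lists open problems.

## 2. DOT model

### 2.1. Nonlinear forward model

Let $\Omega\subset\mathbb R^3$ be an open box and $\Omega_0\subset\Omega$ a closed box. After division by the diffusion constant, the model of [15] reads

$$-\Delta u+\mu u=0\ \text{ in }\Omega,$$

with $u=0$ on the lateral faces and $\partial_\nu u+\kappa u=g$ on the top and bottom. Here $\kappa>0$ is constant. The real part of $\mu$ represents absorption, and its imaginary part represents the modulation frequency, which may be zero. Given constants $\Lambda>|\mu_0|$, we call $\mu$ *admissible* if

$$|\mu|\le\Lambda,\qquad \operatorname{Re}\mu\ge0,\qquad \mu=\mu_0\ \text{ outside }\Omega_0 .$$

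Let $H\subset H^1(\Omega)$ consist of the functions vanishing on the lateral faces. The bilinear form

$$\mathfrak a_\mu(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\mu uv)+\kappa\int_{\partial\Omega}uv$$

defines a uniformly bounded solution operator $G_\mu:H^*\to H$, with $\langle G_\mu f,g\rangle=\langle G_\mu g,f\rangle$. Let $\Gamma_s,\Gamma_d$ be squares, each compactly contained in the top or bottom face. The measurements are

$$\mathcal M_\mu:L^2(\Gamma_s)\to L^2(\Gamma_d),\qquad g\mapsto (G_\mu g)|_{\Gamma_d}.$$

For two admissible images put $S=G_\mu-G_{\mu'}$. Then

$$\mathfrak a_\mu(Sf,v)=\int_\Omega(\mu'-\mu)(G_{\mu'}f)\,v,\qquad v\in H.\tag{2.1}$$

We use two standard consequences of Carleman estimates; see [20] and, for real coefficients, [4, Theorems 1.7 and 1.10]. The first is interior Hölder stability of the Cauchy problem for bounded solutions in a connected domain. The second is the three-ball inequality. If $(-\Delta+\mu)w=g$ in $B_{4s}\subset\Omega$, then, in $L^2$ norms on concentric balls,

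$$\|w\|_{B_{2s}}\le C\big(\|w\|_{B_s}+\|g\|_{B_{4s}}\big)^{\vartheta}\big(\|w\|_{B_{4s}}+\|g\|_{B_{4s}}\big)^{1-\vartheta},\tag{2.2}$$

where $C$ and $\vartheta\in(0,1)$ depend only on $\Lambda$ and $\Omega$.

### 2.2. Image parameterization

Let $\mathcal P_n$ be the set of admissible $\mu$ that are constant on each component of $\Omega_0\setminus\{q=0\}$, for some nonzero real polynomial $q$ of degree at most $n$. Taking products of polynomials shows that this includes images built from several level sets. It also includes piecewise constant images on tetrahedral meshes of bounded size, however distorted.

The images used in computation have the form

$$\mu_p=\mu_0+\frac a2\big(1+\tanh(-\beta q)\big)\ \text{ in }\Omega_0,\qquad \deg q\le n,\quad \max_{\Omega_0}|q|=1.\tag{2.3}$$

For such $q$, the Remez inequality [12] gives

$$\big|\{x\in\Omega_0:|q(x)|\le s\}\big|\le Cs^{1/n}.\tag{2.4}$$

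Thus $\mu_p$ is within $C|a|\beta^{-1/n}$ in $L^1$ of its sharp limit as $\beta\to\infty$.

## 3. Background and motivation

### 3.1. Degenerate shapes

To approach a feature of size $s$ by (2.2) takes about $\log(1/s)$ balls. A bound $\varepsilon$ then deteriorates to $\varepsilon^{s^C}$. This is useless below a negative power of $|\log\varepsilon|$, whereas images in $\mathcal P_n$ have features of every size.

Some loss is unavoidable, as a symmetry argument in the spirit of [21] shows. Place the origin inside $\Omega_0$, let $j=n-2\ge1$, and fix a small $a>0$. Let $\mu_\pm-\mu_0$ be $a$ times the indicator of

$$\{|x|<s,\ \pm\operatorname{Re}(x_1+ix_2)^j>0\}.$$

Consider their Dirichlet-to-Neumann forms on a fixed ball about the origin, minus that of $\mu_0$. On azimuthal orders $l,l'$ these are $O(s^3(Cs)^{|l|+|l'|})$. By rotation, they vanish unless $j$ divides $l+l'$, and they agree when $l+l'=0$. The data therefore differ by $O(s^{n+1})$, while the images differ by a constant times $s^3$ in $L^1$. No Hölder exponent above $3/(n+1)$ is possible.

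### 3.2. Orders of magnitude

We prove (1.2) by contradiction. If it fails, there are $\mu_k,\mu_k'\in\mathcal P_n$ and $L_k>0$ such that

$$\|\mathcal M_{\mu_k}-\mathcal M_{\mu'_k}\|\le e^{-L_k},\qquad \|\mu_k-\mu'_k\|_{L^1}>k\exp(-L_k^{1/k}).\tag{3.1}$$

Necessarily $L_k\to\infty$. Fix a free ultrafilter on the indices. Until the end of the proof of Theorem 6.2, all objects are sequences, with $k$ suppressed. Relations hold for a set of indices in the ultrafilter, and limits are taken along it. *Fixed* means independent of $k$. Constants $c,C$ are fixed, but may depend on the sequences. We write $a\asymp b$ if $c\le a/b\le C$, and $a\ll b$ if $a/b\to0$.

A nonnegative number is

* *mild* if it is at most $L^c$ for every fixed $c>0$;
* *moderate* if it is at most $e^K$ for some mild $K$;
* *negligible* if it is at most $\exp(-L^c)$ for some fixed $c>0$.

These terms apply to functions through their norms. A positive number is non-negligible exactly when its reciprocal is moderate. Negligibility survives multiplication by moderate numbers and extraction of roots of mild order. The letter $X$ denotes moderate numbers.

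We often use the following test. Suppose that $X$ and a mild $K$ are given, and that for every sufficiently large mild $M$,

$$0\le Q\le Xe^{-M/K}+\text{negligible}.\tag{3.2}$$

Then $Q$ is negligible. Otherwise we could take $M\ge K\log(4X/Q)$.

### 3.3. Algebraic tools

Taking components, distances, maxima, and selections preserves the class of semialgebraic objects of bounded complexity. A set in this class with empty interior lies in the zero set of a nonzero polynomial of bounded degree [10].

Let $Z$ be the union of the zero sets associated with $\mu,\mu'$ and the planes of the faces of $\Omega_0$. Both images are constant on each *cell*, that is, each component of $\mathbb R^3\setminus Z$. The function

$$h(x)=|\mu(x)-\mu'(x)|\operatorname{dist}(x,Z)$$

is uniformly Lipschitz and semialgebraic of bounded complexity. Call a set $E$ *matched* if $\sup_Eh$ is negligible. In that case $\mu-\mu'$ is negligible in $L^j(E)$ for every fixed finite $j$, by (2.4). If $h$ is negligible at a point whose distance from $Z$ is non-negligible, then the whole cell of that point is matched.

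By (3.1), **there is a point $x_*\in\Omega_0$ at which $h$ is not negligible.**

The next lemma is a classical property of functions of bounded valency; compare [23].

**Lemma 3.1.** *Let $g$ be holomorphic, zero-free, and algebraic of bounded degree on a fixed polydisc. On a smaller fixed polydisc, $|g(x)|\asymp|g(x')|$ and $g(x)/g(x')=1+O(|x-x'|)$.*

*Proof.* On almost every complex line through $x'$, the function $g/(2g(x'))$ takes the value $1$ at most $j$ times, with $j$ bounded. Its $(j+1)$st root omits zero and a root of unity, so Schottky's theorem bounds it. Apply the same argument to $1/g$, and use Cauchy's estimates. ∎

A nonzero polynomial of bounded degree, normalized in its coefficients, has a nonzero limit. It is zero-free on a fixed complex neighborhood of any point where that limit is nonzero. Apply this to the discriminants and extreme coefficients of the equations of finitely many algebraic functions of bounded degree. Outside a proper real algebraic set, each real point then has a fixed complex neighborhood on which every branch is holomorphic, and is either zero-free or identically zero. We call such points *generic* for those functions.

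**Lemma 3.2.** *Let $m(z,r)\ge0$ be continuous and semialgebraic of bounded complexity for $z$ in an interval $I$ and $0<r<r_0$. After passing to a fixed subinterval of $I$, there are finitely many critical scales with the following property. If $[r'/C,Cr'']$ contains none of them, then on $I\times[r',r'']$,*

$$\sup m\le C(r''/r')^C\inf m.$$

*The variable $z$ may be absent.*

*Proof.* There is a nontrivial relation $\sum q_{ab}(z)r^am^b=0$ of bounded degree. Near a generic $z$, each $q_{ab}$ is zero or has modulus comparable to a number independent of $z$.

Where $m>0$, the two largest terms are comparable. If they have the same $b$, then $r$ is comparable to one of finitely many numbers, which we declare critical. Otherwise $m$ is comparable to a member of a finite list of monomials $\gamma r^\alpha$. Retain one representative of monomials with equal exponents and comparable coefficients. Also declare critical the scales at which two monomials with different exponents coincide.

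Away from the critical scales, the bands $m\asymp\gamma r^\alpha$ are separated from each other and from zero. By connectedness, $m$ vanishes identically or remains in one band. ∎

## 4. Continuation across scales

### 4.1. Straightening a family of curves

We need a form of Lipschitz triviality (compare [22]) with uniform constants and holomorphic dependence on the parameter.

**Lemma 4.1.** *Let $P(z,y)$, $z\in\mathbb R$, $y\in\mathbb R^2$, be a nonzero real polynomial of bounded degree. For all but finitely many $z_0$ there are maps $\Phi_z:\mathbb R^2\to\mathbb C^2$, holomorphic in $z$ on a fixed disc about $z_0$, such that*

$$\Phi_z(0)=0,\qquad \operatorname{Lip}(\Phi_z-\mathrm{id})\le C|z-z_0|.$$

*For real $z$ they are homeomorphisms of $\mathbb R^2$. For almost every $y$, we have $P(z,\Phi_z(y))\ne0$ for all real $z$ in the disc.*

*Proof.* Assume that $P$ is square-free. Use the coordinates $\zeta=y_1+iy_2$, $\eta=y_1-iy_2$, and let $\eta=\psi(z,\zeta)$ run through the roots of $P$. Choose a nonzero polynomial $Q(z,\zeta)$ of bounded degree, divisible by $\zeta$, such that off its zero set the degree of $P$ in $\eta$ does not drop, the roots are simple, and each $\partial_\zeta\psi$ is zero-free or identically zero.

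Call the distinct roots $a_i(z)$ of $Q(z,\cdot)$ *special points*, and put $a_i^*(z)=\overline{a_i(\bar z)}$. Let $z_0$ be generic for the leading coefficient of $Q$, the $a_i$, their differences, and the Taylor coefficients of $P(z,\cdot,\cdot)$ at $(a_i,a_i^*)$. Translate so that $z_0=0$. By Lemma 3.1, each of these functions changes by a factor $1+O(|z|)$.

We regard a displacement as an element of the Banach space of bounded holomorphic maps on a small fixed disc that vanish at $0$ and are real for real $z$. The motions $(a_i(z),a_i^*(z))$ define a uniformly Lipschitz displacement on the special points. A Lipschitz map from a subset of $\mathbb R^2$ into a Banach space extends to $\mathbb R^2$ with at most a fixed factor of loss [17]. This gives a preliminary motion $\Psi_z$ of the plane.

*Correction on the curve.* Let $\zeta_0$ be a nonspecial real zero of $P(0,\cdot)$. Let $a_i(0)$ be the nearest special point, at distance $s$. Replace $(\zeta,\eta)$ by $(\zeta-a_i(z),\eta-a_i^*(z))/s$, so that now $|\zeta_0|=1$. The polydisc $|z|<c$, $|\zeta-\zeta_0|<1/2$ contains no special point. Hence all roots are holomorphic and distinct there.

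Let $\psi$ be the root through $(\zeta_0,\bar\zeta_0)$. Since $P$ is real, $|\partial_\zeta\psi(0,\zeta_0)|=1$. Lemma 3.1 bounds $\partial_\zeta\psi$ on a smaller polydisc, and therefore $|\psi(0,\cdot)|<C_1$ there. As the degree is bounded, we can find $\zeta_1$ near $\zeta_0$ and a circle $|\eta|=\varrho\in[C_1,2C_1]$ on which $|P(0,\zeta_1,\eta)|$ is comparable to the norm of the rescaled coefficients. These coefficients change by factors $1+O(|z|)$, so no root crosses the circle for $|z|<c$. Thus $\psi$ is uniformly bounded on a fixed polydisc.

Let $\nu\in\mathbb C$ be the unit normal to the curve at $\zeta_0$. It satisfies $\nu\,\partial_\zeta\psi=-\bar\nu$. In the rescaled coordinates, $\Psi_z$ moves our point by $O(|z|)$. Add a correction $\lambda(z)(\nu,\bar\nu)$ and require the result to lie on $\eta=\psi(z,\zeta)$. The derivative of this equation in $\lambda$ has modulus $2$ at the origin. The implicit function theorem gives a holomorphic solution $\lambda=O(|z|)$ on a fixed disc. It is real for real $z$ near zero, and hence for all real $z$ in the disc.

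*Lipschitz bound.* In the original coordinates the correction is $O(s)$. This settles pairs of points at distance at least $cs$. For two closer zeros use the same rescaled coordinates, and let $b$ be their rescaled distance. Their branches differ by $O(b)$ at one of the points. The difference is zero-free or identically zero, so by Lemma 3.1 it is $O(b)$ on a fixed polydisc, as are its derivatives. The normals, up to sign, and the preliminary motions also differ by $O(b)$. So do the two implicit functions.

Extend the corrected displacement from the zeros and special points to the plane. This defines $\Phi_z$. Schwarz's lemma gives the stated Lipschitz bound, and hence the homeomorphism property. The origin is special and stays fixed.

*No other zeros occur.* Over a small real interval, the nonspecial zeros of $P$ form a surface. The trajectories of the nonspecial zeros at $z=0$ fill a subset that is closed and, by invariance of domain, open. The correction argument applies with any initial $z$ in the interval, so every component of the surface meets $z=0$. These trajectories therefore fill the surface. ∎

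### 4.2. Frames and reached sets

Fix a ball $B_0\Subset\Omega\setminus\Omega_0$. We use two kinds of coordinates. The *round frame* is $\Theta(y)=x_*+y$, $y\in\mathbb R^3$. In this case $R=1$ and all references to $z$ are omitted. A *tubular frame* is

$$\Theta(z,y)=x_*+R\big(\gamma(z)+y_1e_1(z)+y_2e_2(z)\big),\qquad z\in I,\quad |y|<3\rho_0 .$$

Here $R\le1$ is non-negligible and the axis lies in $\Omega_0$. The functions $\gamma,e_1,e_2$ are algebraic of bounded degree, and holomorphic and bounded on a fixed complex neighborhood of $I$. On $I$ they are real, $|\gamma'|\ge1$, and $e_1,e_2$ are orthonormal and perpendicular to $\gamma'$.

In either frame, choose a nonzero real polynomial $P$ of bounded degree that vanishes on $\Theta^{-1}(Z)$. In a tubular frame we take the fixed interval $I$ and the fixed radius $\rho_0$ so small that $\Theta$ embeds the tube in $\Omega\setminus B_0$, and so that Lemma 4.1 holds on $I$ with Lipschitz constant at most $1/100$.

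For non-negligible $r\le1$, the *view at scale $r$* is the map $(z,y)\mapsto\Theta(z,ry)$. Its domain is the limiting open set given by $x_*+ry\in\Omega$ in the round case, and by $z\in I$, $|ry|<\rho_0$ in the tubular case. We identify subsets of a view with their images.

A function is *Gevrey* in specified variables if its derivatives of order $j$ in those variables have norm at most $XK^j(j!)^2$, with $X$ moderate and $K$ mild. In a tubular frame put $\tilde f(z,y)=f(\Theta(z,\Phi_z(y)))$.

* A moderate $f\in L^2(\Omega)$ is *regular* if $\tilde f$ is Gevrey in $z$ in the norm of $L^2(I\times\{|y|<2\rho_0\})$. In the round frame every moderate $f$ is regular.
* A set $E$ is *reached* if $Sf$ is negligible in $L^2(E)$ whenever $f$ is regular and $Sf$ is negligible in $L^2(B_0)$.
* A scale is *good* if its view contains a nonempty fixed open set that is matched and reached.

A function that is Gevrey in all coordinates of a view, and supported in a fixed compact part of it, is regular. Indeed, $\Phi_z(y)/r$ is bounded and holomorphic in $z$ for $|y|\le Cr$.

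**Lemma 4.2.** *If $f$ is regular in a tubular frame, then $\widetilde{Sf}$ is Gevrey in $z$ in the $H^1$ norm of every fixed compact subset of $I\times\{|y|<2\rho_0\}$.*

*Proof.* By Lemma 4.1, $\tilde\mu$ does not depend on $z$. Hence $u=\widetilde{G_\mu f}$ solves a uniformly elliptic divergence form equation whose coefficients have $l$th $z$-derivatives bounded by $C^{l+1}l!$.

Given $j$, take $j+1$ nested domains separated by distances $c/j$. Let $a_i$ be the $H^1$ norm of $\partial_z^iu$ on the $i$th domain. Difference quotients and Caccioppoli's inequality give

$$a_i\le Cj\,a_{i-1}+\sum_{l=1}^i\binom il C^{l+1}l!\,a_{i-l}+X(CK)^i(i!)^2 .$$

By induction, $a_i\le CX(C'Kj^2)^i$ for $i\le j$. Take $i=j$, and argue likewise for $\mu'$. ∎

**Lemma 4.3.** *If regular functions $f,g$ are supported in a reached set $E$, then $\langle Sf,g\rangle$ is negligible.*

*Proof.* Let $\phi$ be a bounded source on $\Gamma_s$. Outside $\Omega_0$, $S\phi$ solves the background equation with homogeneous boundary conditions. It is uniformly smooth up to $\Gamma_d$. By (3.1) and interpolation its Cauchy data there are negligible, so it is negligible on $B_0$.

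By symmetry, $S\phi$ is negligible on $\Gamma_s$ for moderate $\phi\in L^2(B_0)$. Repeating the argument makes it negligible on $B_0$. Such a $\phi$ is regular, so $S\phi$ is negligible on $E$.

Now take $\phi=\overline{Sf}\,1_{B_0}$. Then $\|Sf\|^2_{B_0}=\langle S\phi,f\rangle$ is negligible. Since $f$ is regular, $Sf$ is negligible on $E$. ∎

By (2.1), $(-\Delta+\mu)Sf$ is negligible in $L^2$ on matched sets. Consequently (2.2) transmits negligibility along a chain of $O(\log K)$ balls, for mild $K$, provided that the quadrupled balls are matched. The estimate is uniform, so moderately many chains can be used together. In a tubular view we run chains within the slices $z=\mathrm{const}$, shrinking the fixed $z$-interval when necessary.

### 4.3. Passing through a long shell

The next lemma permits a change of scale that is too large for chains. Its use of regularity in one variable is related to unique continuation with partially analytic coefficients [25].

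**Lemma 4.4.** *Let $r'\ll r$ be non-negligible scales and $C_0$ a large fixed constant. Suppose that $\Theta(\{z\in I,\ C_0r'\le|y|\le r/C_0\})$ is matched. Suppose also that, in the view at scale $r$, a nonempty fixed open subset of $\{0<|y|<1/C_0\}$ is reached. Then $r'$ is good.*

*Proof.* Put $a=C_0r'$. By chains, for $z$ in a fixed subinterval and every mild $K$, the region

$$\max(2a,r/K)\le|y|\le r/(2C_0)$$

is reached. We may thus assume that $r/a$ is not mild. Let $w=Sf$ be negligible on $B_0$, with $f$ regular. We show that $w$ is negligible for $8a<|y|<9a$.

Let $d\in\{2,3\}$ be the dimension of $y$, let $\tau$ be a large mild half-integer, and put $\|v\|_\tau^2=\int|y|^{2\tau-d}|v|^2dy$. If $v$ is compactly supported away from zero and $\Delta_yv=F_0+\operatorname{div}_yF_1$, then

$$\|v\|_\tau+\||y|\nabla_yv\|_\tau\le C\tau^3\big(\||y|^2F_0\|_\tau+\||y|F_1\|_\tau\big).\tag{4.1}$$

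To check this, take the Fourier transform in $\log|y|$ and expand in spherical harmonics of degree $l$. The conjugated operator has symbol $(i\xi-\tau-l)(i\xi-\tau+l+d-2)$, whose modulus is at least $c(1+\xi^2+l^2)/\tau$. This gives an $H^{-1}\to H^1$ bound $C\tau$ on the cylinder. Moving the weight through the derivatives costs at most $C\tau^2$.

Let $b=r/K$, with $K$ mild and chosen below. Use a cutoff supported in $2a<|y|<b/2$ and equal to one for $3a\le|y|\le b/3$. Near $|y|\asymp b$, both $w$ and $\nabla w$ are negligible.

In the round frame, take $K$ so large that (4.1) absorbs the potential. The inner cutoff contributes at most $X\tau^3(3a)^\tau$. Since $a^{-\tau}$ is moderate, division by $(8a)^\tau$ and (3.2) finish this case.

In a tubular frame,

$$R^2\Delta=J^{-1}\operatorname{div}_y(J\nabla_y)+J^{-1}YJ^{-1}Y,\qquad Y=\partial_z-(e_1'\cdot e_2)\,y^\perp\!\cdot\nabla_y,$$

where $J\asymp1$ is analytic. Let $T$ be differentiation along the trajectories of $\Phi$, so that $\widetilde{Tv}=\partial_z\tilde v$. Then $Y=T-W\cdot\nabla_y$, where $W$ is uniformly Lipschitz in $y$ and $|W|\le C|y|$. Apply the identity

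$$Yv=Tv-\operatorname{div}_y(Wv)+v\operatorname{div}_yW$$

to $v=J^{-2}Yw$. On the shell we obtain $\Delta_yw=F_0+\operatorname{div}_yF_1$, up to a negligible term in $L^2$, with

$$|F_0|+|F_1|/|y|\le C\big(|\tilde w|+|\nabla_{z,y}\tilde w|+|\partial_z\nabla_{z,y}\tilde w|\big)$$

at corresponding points.

On an interval of length $\lambda\le1/\tau$ about $z_1$, we have $|\Phi_z(y)|^\tau\asymp|\Phi_{z_1}(y)|^\tau$. Let $\|\cdot\|_*$ be the norm on the left of (4.1), with this frozen weight, restricted to $a\le|y|\le b$ and integrated in $L^2$ over the interval. Applying (4.1) in each slice gives

$$\|\tilde w\|_*\le C\tau^3b\sum_{i=0}^2\|\partial_z^i\tilde w\|_*+X\tau^3(4a)^\tau+\text{negligible}.\tag{4.2}$$

The last two terms include the regions where the cutoff differs from one.

Let $K_0\ge1$ be the Gevrey constant from Lemma 4.2. Choose the mild integer $j=\lceil\tau\log(1/a)\rceil$ and put $\lambda=1/(10K_0j)$. The Taylor polynomial of degree $j$ in $z$ approximates $\tilde w$ and its first two $z$-derivatives within $Xe^{-j}\le Xa^\tau$. Markov's inequality in $L^2$ therefore gives

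$$\sum_{i=0}^2\|\partial_z^i\tilde w\|_*\le Cj^4\lambda^{-2}\big(\|\tilde w\|_*+Xa^\tau\big).$$

A sufficiently large mild $K$ lets us absorb the first term on the right of (4.2). Summing over $O(1/\lambda)$ intervals bounds $w$ on $8a<|y|<9a$ by $X\tau^C(4/7)^\tau$ plus a negligible term. Here $X$ is independent of $\tau$, so (3.2) applies. ∎

## 5. Resolving thin layers

In a view, let $s$ be the last coordinate of $y$, possibly after a fixed rotation or reflection. Let $\xi=(\xi_1,\xi_2)$ be the other coordinates, with $\xi_2=z$ in the tubular case. We translate $\xi$ to zero at the point under consideration.

The zero set of $P$ is a *stack* near that point if it consists of graphs $s=b_l(\xi)$ with the following properties. The $b_l$ are real, algebraic of bounded degree, and holomorphic and bounded on a fixed polydisc. Their differences are zero-free and tend to zero. No lower bound on the gaps is imposed.

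**Lemma 5.1.** *Suppose that the region below a stack is matched and contains a reached fixed neighborhood of a point with $\xi=0$. Then a fixed neighborhood of the stack at $\xi=0$ is matched and reached.*

*Proof.* Assume that everything below one sheet is matched. We show that the layer above it is matched. Induction and chains then give the lemma. By Lemma 3.1, each layer has comparable thickness throughout. If this thickness is negligible, the claim follows because $h$ is Lipschitz. Assume that it is not.

*Step 1: flattening.* Introduce a coordinate $t$ in which the sheets are $t=t_l$ and the current sheet is $t=0$. Take $t_{l+1}-t_l=(b_{l+1}-b_l)(0)$ and

$$s=b_l(\xi)+(t-t_l)\frac{(b_{l+1}-b_l)(\xi)}{(b_{l+1}-b_l)(0)},\qquad t_l\le t\le t_{l+1},$$

with slope one outside the stack. Put $\ell=Rr$. Let $\rho=1$ in the round case and $\rho=r$ in the tubular case. Locally,

$$\mathfrak a_\mu(u,v)=\frac\ell\rho\int\big(A\,Du\cdot Dv+\ell^2\mu Juv\big)\,d\xi\,dt,\qquad D=(\partial_{\xi_1},\rho\partial_{\xi_2},\partial_t).$$

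The matrix $A$ is uniformly positive definite and $J\asymp1$. By Lemma 3.1, the coefficients of each layer extend holomorphically and boundedly to a fixed polydisc in $(\xi,t)$. The values of these extensions of $A$ at the origin have a common limit.

Write $u=e^{iN\xi_1}U$ and $V=(U,Q)$, where $Q=N^{-1}e^{-iN\xi_1}(ADu)_3$. The homogeneous equation becomes

$$\partial_tV=(NB+B_1)V,\qquad B=\frac1{A_{33}}\begin{pmatrix}-iA_{13}&1\\A_{11}A_{33}-A_{13}^2&-iA_{13}\end{pmatrix}.\tag{5.1}$$

Here $B_1$ is a differential operator of order at most two in $\xi$, whose coefficients are holomorphic and bounded for $|N|\ge1$.

Fix a small $\delta>0$. On a smaller fixed polydisc, $B$ is within $\delta$ of a constant matrix $B_*$ with eigenvalues $-i\alpha\pm\lambda$, where $\lambda>0$. Choose a fixed nonzero real Gevrey cutoff $\chi(\xi)$ with small support near zero, and define

$$\langle f_{\pm N},v\rangle=\frac{\ell N}\rho\int\chi e^{\pm iN\xi_1}v(\xi,0)\,d\xi,\qquad \sigma(N)=\frac\rho{\ell N}\langle Sf_N,f_{-N}\rangle .$$

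The source $f_N$ prescribes a jump $-\chi$ in $Q$.

We shall twice truncate a Neumann series, as is customary for Gevrey symbols [11]. Let $\mathcal T$ be a differential operator of order two in $\xi$, with holomorphic operator-valued coefficients of norm at most $\epsilon$. If $F$ is Gevrey with fixed constants, Leibniz's rule gives

$$\|\partial_\xi^\nu\mathcal T^jF\|\le C^{|\nu|+1}(C\epsilon)^j\big((|\nu|+2j)!\big)^2.\tag{5.2}$$

When $\epsilon M^4$ is small, $\sum_{j<M}\mathcal T^jF$ is therefore Gevrey with fixed constants. Its last term, together with any fixed number of derivatives, is $O(e^{-M})$. Supports in $\xi$ do not grow. Below, $M\to\infty$ is mild.

*Step 2: $\sigma(N)$ is negligible for mild $N\ge1$.* Put $s_0=c/(NM^4)$. The interval $[-s_0,0]$ contains an interval $I_0$ of length at least $cs_0$ that is free of sheets. Solve (5.1) on $[-s_0,0]$ with $V(0)=(0,\chi)$, using $M$ terms of the Volterra series. We apply (5.2) in the space of continuous functions on this interval that extend boundedly and holomorphically to the disc with diameter $I_0$. The operator has $\epsilon\le Cs_0N$.

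Multiply the resulting $u$ by a Gevrey cutoff in $t$ that rises from zero to one in the middle third of $I_0$. Extend by zero to $t>0$. This gives $\phi_N\in H$, supported in the matched region, with

$$\mathfrak a_\mu(\phi_N,\cdot)=f_N-g_N+O(Xe^{-M/2})\quad\text{in }H^*.$$

The cutoff term $g_N$ is Gevrey in all coordinates of the view, and hence regular. Its norm is at most $XM^C$. Its support lies at distance at least $cs_0$ below $t=0$, so it is reached by chains of $O(\log(1/s_0))$ balls. Construct $g_{-N}$ in the same way.

By (2.1), $\mathfrak a_\mu(Sf,\phi_{\pm N})$ is negligible for every moderate $f\in H^*$. Using the symmetry of $S$, we get

$$\langle Sf_N,f_{-N}\rangle=\langle Sg_N,g_{-N}\rangle+O(Xe^{-M/3})+\text{negligible}.$$

Lemma 4.3 and (3.2) prove the claim. It holds uniformly on mild intervals, since $N$ may be chosen to maximize $|\sigma|$.

*Step 3: holomorphic approximations of $\sigma$.* We solve (5.1) along a path $t(\tau)$, $|\tau|\le M$, of one of two types. In both, $|N|\ge M^5$.

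(i) For real $N'>0$ and $|N/N'-1|<\delta$, take $t=\tau/N'$.

(ii) Let $t_-\le0\le t_+$ be sheets with $|Nt_\pm|\le\delta$. Take

$$t=t_\pm|\tau|/\delta\quad(0\le\pm\tau\le\delta),\qquad t=t_\pm+(\tau\mp\delta)/N\quad(\pm\tau\ge\delta).$$

On the outer pieces of (ii), use the holomorphic extensions of the coefficients of the layers just outside $[t_-,t_+]$. For both paths, $|Nt'|\le2$, and the integral of $|Nt'B-B_*|$ over any unit interval is $O(\delta)$.

Let $\mathcal G$ be the fundamental solution of $\partial_\tau-B_*$ that is bounded by $Ce^{-\lambda|\tau|}$. It suffices to solve

$$V(\tau)=\mathcal G(\tau)\binom0{-\chi}+\int_{-M}^M\mathcal G(\tau-\tau')\big[(Nt'B-B_*)+t'B_1\big]V(\tau')\,d\tau'.$$

Write this as $V=V_0+\mathcal K_0V+\mathcal K_1V$, and use the norm $\sup e^{\lambda|\tau|/2}|V|$. Then $\mathcal K_0$ has norm $O(\delta)$ and contains no $\xi$-derivatives. The coefficients of $\mathcal K_1$ are $O(1/|N|)$. By (5.2),

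$$V_M=\sum_{j<M}\big[(1-\mathcal K_0)^{-1}\mathcal K_1\big]^j(1-\mathcal K_0)^{-1}V_0$$

is bounded and holomorphic in $N$, and it solves (5.1) with error $O(e^{-M})$.

Now let $N$ be real, positive, and moderate. In case (ii), assume that the outer pieces cross no sheet. Cutting off near $|\tau|=M$ produces an approximation of $G_\mu f_N$ whose residual in $H^*$, and hence whose error in $H$, is at most $Xe^{-cM}$. Let $U_M,U'_M$ be the amplitudes for the two images. Then

$$\sigma_M(N)=\int\chi\,(U_M-U_M')(\xi,0)\,d\xi$$

is bounded and holomorphic on the stated complex region. For these real $N$ it satisfies

$$|\sigma(N)-\sigma_M(N)|\le Xe^{-cM}.\tag{5.3}$$

The number $X$ depends on a moderate upper bound for $N$, but not on $M$.

*Step 4: continuation in frequency.* List in increasing order the number $N_0=1$ and the moderate numbers among $1/|t_l|$, $t_l\ne0$. Append a final number $N_*$ equal to $L$ times the largest of them. We prove inductively that $\sigma$ is negligible on $[1,KN_i]$ for every mild $K$. Step 2 starts the induction.

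There is nothing to prove if $N_{i+1}/N_i$ is mild. Otherwise let $t_\pm$ be the extreme sheets with $|t_l|\le1/N_{i+1}$. All other sheets have $|t_l|\ge1/N_i$. Path (ii) defines $\sigma_M$ on the annulus

$$M^5N_i<|N|<\delta N_{i+1},$$

and (5.3) holds on its positive axis. By induction, $|\sigma_M|\le2Xe^{-cM}$ on the segment $[2M^5N_i,3M^5N_i]$.

The harmonic measure of this segment is at least $c$ on $|N|=4M^5N_i$. By comparison with a radial harmonic function, it is at least $c/\log N_{i+1}$ from there to $|N|=\delta N_{i+1}/2$. Since $\log N_{i+1}$ is mild, the two-constants theorem and (3.2) show that $\sigma$ is negligible on $[1,\delta N_{i+1}/2]$.

Continue to $KN_{i+1}$ through $O(1+\log K)$ overlapping discs of type (i). Each disc changes a bound $b$ into at most $C(b+Xe^{-cM})^c$. Another application of (3.2) completes the induction.

*Step 5: the next layer.* Use path (i) with $N=N'=N_*$. Its positive half lies in the layer above $t=0$. The first component of $\mathcal G(\tau)(0,-1)^T$ is $g(\tau)=c_*e^{-i\alpha\tau-\lambda|\tau|}$, with $c_*>0$. Thus

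$$U'_M=\chi g+O\big((\delta|\chi|+M^4/N)e^{-\lambda|\tau|/2}\big).$$

The amplitude $U^-_M$ of $G_\mu f_{-N}$ satisfies the same formula with $\bar g$. For small $\delta$, therefore,

$$\Big|\int\!\!\int_{\tau>0}JU_M'U_M^-\,d\xi\,d\tau\Big|\ge c .$$

On the other hand, (2.1) gives

$$N^2\sigma(N)=\ell^2\int\!\!\int(\mu'-\mu)JU'_MU^-_M\,d\xi\,d\tau+O(Xe^{-cM}).$$

The left side and the contribution of $\tau<0$ are negligible. For $\tau>0$, the factor $\mu'-\mu$ is constant. By (3.2) this constant is negligible, so the layer is matched. ∎

**Lemma 5.2.** *Let $r$ be good. In a round view, every point outside a closed semialgebraic set of dimension at most one has a matched and reached fixed neighborhood. In a tubular view, the same is true of all but finitely many points of some slice $z=z_0$.*

*Proof.* Let $P_\infty$ be the normalized limit of $P(z,ry)$. Rotate $y$ so that the leading coefficient of $P_\infty$ in $s$ depends only on $z$. Let $\Sigma$ consist of the zeros of $P_\infty$ for which $\xi$ is not generic for the leading coefficient of $P(z,ry)$ in $s$, its roots, and their differences.

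In the round case $\dim\Sigma\le1$. In the tubular case all but finitely many slices of $\Sigma$ are finite, and we choose such a slice through the given matched and reached set. The complement of $\Sigma$ in the view, or in this slice, is connected.

Near a point of that complement, Lemma 3.1 shows that the roots approaching the point are bounded and have a common limit, while the other roots stay away. A root that is real at one real $\xi$ coincides with its conjugate branch and is real throughout. Hence the point has a neighborhood that lies in one cell or contains a stack.

The set of points with a matched and reached neighborhood is open and nonempty. If it meets a neighborhood of the first kind, that cell is matched and chains reach the center. If it meets one of the second kind, the same reasoning applies on one side of the stack, and Lemma 5.1 applies. The set is therefore also closed in the complement of $\Sigma$. ∎

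## 6. Stability

### 6.1. The uniform estimate

In either frame define

$$m(z,r)=\max_{|y|=r}h(\Theta(z,y)),$$

and shrink $I$ so that Lemma 3.2 applies.

**Lemma 6.1.** *Suppose that the scale $1$ is good. Suppose also that, for every good scale $r$, there are arbitrarily small fixed $\eta>0$ for which $\inf_z m(z,\eta r)$ is negligible. Then $\inf_zh(\Theta(z,0))$ is negligible.*

*Proof.* Otherwise, since $h$ is Lipschitz, there is a non-negligible $r_*<1$ such that the infimum of $m$ on $I\times[0,r_*]$ is non-negligible. Choose

$$1=r_0\gg r_1\gg\dots\gg r_j\asymp r_*$$

so that every critical scale between $r_*$ and $1$ is comparable to a member of this list.

Suppose that $r_i$ is good and $i<j$. By hypothesis and Lemma 3.2, $m$ is negligible on $I\times[C_0r_{i+1},r_i/C_0]$ for a large fixed $C_0$. Lemma 5.2 supplies a reached open set in this shell at scale $r_i$. By Lemma 4.4, $r_{i+1}$ is good.

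Thus $r_j$ is good. The hypothesis now contradicts the choice of $r_*$. ∎

We apply this lemma twice, first toward a curve and then toward a point.

**Theorem 6.2.** *For the model of section 2 and every $n\ge1$, there are $C,\theta>0$, depending only on $n,\Lambda,\mu_0,\kappa,\Omega,\Omega_0,\Gamma_s,\Gamma_d$, with the following property. If $\mu,\mu'\in\mathcal P_n$ and $\|\mathcal M_\mu-\mathcal M_{\mu'}\|\le\varepsilon$, where $0<\varepsilon<1$, then*

$$\|\mu-\mu'\|_{L^1(\Omega)}\le C\exp(-|\log\varepsilon|^\theta).$$

*Proof.* Suppose not, and take the sequence (3.1). In the round frame the scale $1$ is good, because $B_0$ is matched and reached. We verify the other hypothesis of Lemma 6.1.

Let $R$ be a good scale of the round frame. Select a semialgebraic curve $\gamma$ of bounded complexity with

$$|\gamma(z)|=z,\qquad h(x_*+R\gamma(z))=m(Rz).$$

Near all but finitely many fixed $z_0>0$, the functions $\gamma(z)$ and $m(Rz)$ extend holomorphically to a fixed disc, and each component is zero or satisfies Lemma 3.1. We claim that $m(Rz_0)$ is negligible for every such $z_0$.

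If it is not, then $m(Rz)$ has a non-negligible infimum on a fixed interval about $z_0$. In particular, the curve $x_*+R\gamma$ lies in $\Omega_0$ there. Since $|\gamma'|\ge1$, the Gram–Schmidt process gives a tubular frame along a subinterval.

In the round view at scale $R$, this tube contains a fixed open set. By Lemma 5.2 it contains a matched and reached ball. So the scale $1$ is good for the tubular frame.

At any good scale of the tubular frame, Lemma 5.2 provides a slice with only finitely many exceptional points. Every sufficiently small fixed circle about the axis avoids them, and is matched by compactness. Lemma 6.1 therefore applies to the tubular frame and makes $\inf_z m(Rz)$ negligible. This contradiction proves the claim.

Lemma 6.1 now applies to the round frame. It shows that $h(x_*)$ is negligible, contrary to the choice of $x_*$. ∎

The condition $\operatorname{Re}\mu\ge0$ was used only to bound $G_\mu$. The theorem thus also holds for Helmholtz coefficients on any such class in which the solution operators are uniformly bounded.

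### 6.2. Finite measurements and the discrepancy principle

Assume that $\Gamma_s$ and $\Gamma_d$ have disjoint closures, and place an equispaced $n_g\times n_g$ grid on each. Let $F(\mu)$ be the array of values of the kernel of $\mathcal M_\mu$ at all source–detector pairs.

**Corollary 6.3.** *Let $\mu\in\mathcal P_n$ and $\|y-F(\mu)\|_\infty\le\varepsilon_0$. Let $\mu_p$ be an image of the form (2.3), with admissible sharp limit, such that $\|y-F(\mu_p)\|_\infty\le2\varepsilon_0$. If*

$$\varepsilon=\varepsilon_0+\beta^{-1/n}+e^{-\sqrt{n_g}}<1,$$

*then $\|\mu_p-\mu\|_{L^1}\le C\exp(-|\log\varepsilon|^\theta)$, with new constants depending on the same data as in Theorem 6.2.*

*Proof.* Let $\mu'\in\mathcal P_n$ be the sharp limit of $\mu_p$. Green's functions with poles on the patches are uniformly bounded on $\Omega_0$. By (2.1) and (2.4),

$$\|F(\mu)-F(\mu')\|_\infty\le C(\varepsilon_0+\beta^{-1/n}).$$

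Analytic regularity at the flat Robin boundary shows that the kernel of $\mathcal M_\mu-\mathcal M_{\mu'}$ is analytic, with uniform bounds, near $\overline\Gamma_d\times\overline\Gamma_s$. It is thus within $Ce^{-cj}$ of a polynomial of degree $j$ in each variable. For $j\le c\sqrt{n_g}$, Markov's inequality bounds such a polynomial by twice its maximum on the grid. Hence $\|\mathcal M_\mu-\mathcal M_{\mu'}\|\le C\varepsilon^c$. Apply Theorem 6.2, add the bound for $\|\mu_p-\mu'\|_{L^1}$, and decrease $\theta$. ∎

## 7. Conclusions and future work

For three-dimensional absorption imaging with known constant diffusion and known background, a bound on the polynomial degree gives stability better than any logarithmic rate, uniformly through all degenerations of the shape. When the true image belongs to the class, any sufficiently sharp level set image that fits enough measurements to the noise level obeys the resulting error bound. This does not assert that a particular optimization method will find such an image.

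Two questions remain. The first is whether the rate is in fact Hölder. Section 3.1 limits the possible exponent, and our argument loses a Hölder bound when it passes between widely separated scales. The second concerns unknown discontinuous diffusion on degenerate partitions. An extension along these lines would need substitutes for (2.2) and Lemma 4.4 that remain uniform at singular interfaces.
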